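# The exact worst-case error of tree-reweighted bounds for attractive models

Claude

*Autonomous unpublished manuscript*

### Abstract

Convex combinations of trees give a widely used upper bound on the log partition function, and convex combinations of hypertrees are the standard way to tighten it. We determine how far these bounds can be from the truth on attractive models with $N$ variables. If the node potentials are concave and the edge potentials are concave functions of label differences, then (i) *the optimized tree bound exceeds the log partition function by at most $N$, for every graph, interaction strength and number of labels;* and (ii) *the constant 1 cannot be lowered, even by the best convex combination of hypertrees of any fixed width*. We also find the exact constant for ferromagnetic Potts models with $m$ states. It is $0.1486\ldots$ for the Ising model, tends to $\log 2$ as $m$ grows, and is again the same at every fixed width. For general supermodular potentials, the worst-case error per variable is $(1-o(1))\log m$ at every fixed width.

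## 1 Introduction

Much of approximate inference consists of bounding the log partition function of a graphical model. Wainwright, Jaakkola and Willsky [19] obtained upper bounds by writing a model as a convex combination of tree-structured models and applying Jensen's inequality. They showed how to optimize both the tree parameters and the weights, and proposed hypertrees of larger width as a route to tighter bounds. This raises two questions: how much room for improvement does the optimized tree bound leave, and how much of it do hypertrees recover?

On frustrated models, the error can be arbitrarily large even on a triangle [e.g., 20]. On attractive models with $N$ variables and $m$ labels, an elementary argument limits it to $N\log m$, which is the entire range of the entropy. The closest earlier work is that of Cosson and Shah [7]. For nonnegative potentials, they bound the ratio of the tree bound to the log partition function by a measure of the density of the graph. The additive error that this allows grows with the interaction strength, as do the guarantees for convex hierarchies in [13].

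Guarantees that depend only on a dimension are known for other variational estimates, including those for linear extensions [14], matroid bases [1] and permanents [2]. Barvinok and Rudelson [3] estimate the volume of a polyhedron within a factor exponential in the number of defining equations. Leake and Mohammadi Yekta [16] give capacity estimates for lattice points in totally unimodular polytopes. For the tree bound, we know of no earlier additive guarantee that is independent of the graph, the interaction strength and $m$.

In this paper, we prove such guarantees and construct examples that match them. Each entry below holds for the optimized tree bound, and also for the optimized hypertree bound of any fixed width. Logarithms are natural.

| Class of models | Worst-case error per variable |
|---|---|
| Concave, over all $m$ | exactly $1$ |
| Ferromagnetic Ising | exactly $c_2=0.1486\ldots$ |
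| Ferromagnetic Potts | exactly $c_m$, where $c_m\le\log 2$ and $c_m\to\log 2$ |
| Supermodular | between $\log m-\log\log m-O(1)$ and $\log m$ |

The first class includes total variation and quadratic smoothness priors with arbitrary convex data costs. The main step in its analysis converts locally consistent pseudomarginals into a true distribution. The conversion loses nothing in expected potential, and at most one nat per variable in entropy.

Section 2 defines the bounds and the model classes. Section 3 proves the guarantees. Section 4 gives a general lower bound on the error of hypertrees, which Section 5 applies to obtain the matching examples. Section 6 describes what remains open.

## 2 Notation and set-up

Let $G=(V,E)$ be a connected graph on $V=\{1,\ldots,N\}$, with a fixed orientation of each edge. Let $\mathcal X=\{0,\ldots,m-1\}$, where $m\ge2$. A model is a real-valued function

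$$f(\mathbf x)=\sum_{s\in V}\theta_s(x_s)+\sum_{(s,t)\in E}\theta_{st}(x_s,x_t)$$

on $\mathcal X^N$, and its log partition function is $\Phi(f)=\log\sum_{\mathbf x}e^{f(\mathbf x)}$. We write $H$ for entropy, $H_2$ for the binary entropy function, and $y^+=\max\{y,0\}$. The Gibbs inequality states that every random vector $X$ in $\mathcal X^N$ satisfies

$$\Phi(f)\ \ge\ \mathbb E f(X)+H(X). \tag{1}$$

### 2.1 Convex combinations

A function on $\mathcal X^N$ has *width $k$* if it is a sum of functions on the bags of some tree decomposition of $V$ with bags of size at most $k+1$. The optimal hypertree bound is

$$B_k(f)=\inf\Big\{\sum_j\mu_j\Phi(f_j)\ \Big|\ \sum_j\mu_jf_j=f,\ \text{each } f_j \text{ has width } k\Big\}, \tag{2}$$

where the infimum runs over finite convex combinations. We allow the bags to be unrelated to $G$, which only strengthens our lower bounds.

Let $\mathbb C$ be the set of pseudomarginals $\mathbf T=\{T_s,T_{st}\}$, in which each $T_{st}$ is a distribution with marginals $T_s$ and $T_t$. Let $I_e$ be the mutual information of $T_e$, and let $\langle\theta,\mathbf T\rangle$ be the sum of the expected potentials. For a vector $\mu$ in the spanning tree polytope of $G$, put

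$$B(f;\mu)=\max_{\mathbf T\in\mathbb C}\Big\{\langle\theta,\mathbf T\rangle+\sum_sH(T_s)-\sum_e\mu_eI_e\Big\}.$$

The *optimized tree bound* is $B(f)=\min_\mu B(f;\mu)$. When all $\mu_e>0$, Theorem 1 of [19] identifies $B(f;\mu)$ with the best Jensen bound from spanning trees that have edge appearance probabilities $\mu$. By continuity in $\mu$,

$$\Phi(f)\le B_k(f)\le B(f)\qquad\text{for all }k\ge1.$$

The objective is concave in $\mathbf T$ and linear in $\mu$, so the minimax theorem gives [19, §3.2]

$$B(f)=\max_{\mathbf T\in\mathbb C}\ \min_{\mathcal T}\Big\{\langle\theta,\mathbf T\rangle+\sum_sH(T_s)-\sum_{e\in\mathcal T}I_e\Big\}, \tag{3}$$

where $\mathcal T$ ranges over the spanning trees of $G$.

### 2.2 Classes of attractive models

It is convenient to treat node potentials as edge potentials. Form $G^+=(V\cup\{0\},E^+)$ by adding a node $0$, with $x_0=0$ fixed, and an edge $(s,0)$ for every $s\in V$. Let $T_{s0}$ be the law of $(x_s,0)$ under $T_s$. Our first two classes have the form

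$$f(\mathbf x)=\sum_{e=(s,t)\in E^+}\vartheta_e(x_s-x_t).$$

- In a *concave model*, each $\vartheta_e$ is a concave function on the integers.
- In a *ferromagnetic Potts model*, $\vartheta_e(y)=J_e\,\delta(y=0)$ with $J_e\ge0$. Thus any external fields favor the same state. The case $m=2$ is the ferromagnetic Ising model, which includes the attractive ensemble simulated in [19].
- In a *supermodular model*, the node potentials are arbitrary, and $\theta_{st}(a,b)+\theta_{st}(a',b')\ge\theta_{st}(a,b')+\theta_{st}(a',b)$ whenever $a\le a'$ and $b\le b'$. Every concave model is supermodular.

For a supermodular model, take $\mathbf T$ optimal in (3), and sample every $X_s\sim T_s$ from one common quantile. This coupling maximizes the expectation of each supermodular potential given its marginals [17]. Hence $\Phi(f)\ge\langle\theta,\mathbf T\rangle$, and we recover the elementary estimate

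$$B(f)-\Phi(f)\le N\log m. \tag{4}$$

Any improvement in the order of (4) must use the optimization over $\mu$.

**Example 1 (Weights fixed in advance).** Fix any $\mu$ in the spanning tree polytope of the complete graph. Since $\sum_e\mu_e=N-1$, some spanning star has total weight less than $2$. Put the potential $-\Lambda|x_s-x_t|$ on its edges, and zero elsewhere. Take each $T_s$ uniform, with $T_e$ diagonal on the star and a product elsewhere. This shows that $B(f;\mu)\ge(N-2)\log m$, whereas $\Phi(f)\to\log m$ as $\Lambda\to\infty$.

### 2.3 Basic form of the comparison

Both guarantees compare $B$ with $\Phi$ along a single spanning tree of $G^+$.

**Lemma 1.** *Let $\mathbf T$ attain the maximum in (3). For each $e=(s,t)\in E^+$, let $h_e$ be at least $\max\{H(x_s\mid x_t),H(x_t\mid x_s)\}$, computed under $T_e$. Then every spanning tree $\mathcal S$ of $G^+$ satisfies*

$$B(f)\le\langle\theta,\mathbf T\rangle+\sum_{e\in\mathcal S}h_e.$$

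*Proof:* Deleting node $0$ from $\mathcal S$ leaves a forest $F$, which extends to a spanning tree $\mathcal T$ of $G$. Since mutual information is nonnegative, the entropy term of $\mathcal T$ in (3) is at most $\sum_sH(T_s)-\sum_{e\in F}I_e$. If we root $\mathcal S$ at $0$, this expression is the sum over $s\in V$ of the entropy of $x_s$ given its parent. $\square$

We choose $\mathcal S$ by Kruskal's procedure [15]. Start with singleton clusters and scan $E^+$ in a given order. Whenever an edge joins two different clusters, add it to $\mathcal S$ and merge them. Call the smallest node of a cluster its *leader*. We use the following notation.

- For $e=(s,t)\in E^+$, let $\hat e\in\mathcal S$ be the edge whose merge first puts $s$ and $t$ in the same cluster. It is scanned no later than $e$.
- For $v\in V$, let $e(v)$ be the edge at whose merge $v$ ceases to be a leader, and let $\mathrm{pa}(v)<v$ be the leader of the merged cluster. The map $v\mapsto e(v)$ is a bijection from $V$ to $\mathcal S$.

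Iterating $\mathrm{pa}$ from any node of a cluster leads to its leader, and the edges $e(\cdot)$ met along the way occur in scanning order.

## 3 Optimal forms of the error bounds

We treat concave models first and Potts models second. In each case we construct a random vector for use in (1), and compare the result with Lemma 1.

### 3.1 Concave models

The plan is to replace the label difference on each edge by a uniform variable that is less spread out but has nearly as much entropy. We then realize all of these replacements at once. Let $U$ be uniform on $[-\frac12,\frac12]$, and define

$$\psi(\ell)=\begin{cases}\ell/2,&0\le\ell\le1,\\ \log\ell+\frac1{2\ell},&\ell\ge1.\end{cases}$$

**Lemma 2.** *For every finitely supported integer random variable $Y$ with mean $c$, there is an $\ell\ge0$ such that*

*(a) $\mathbb E(c+2\ell U-a)^+\le\mathbb E(Y-a)^+$ for every integer $a$;*

*(b) $H(Y)\le1+\psi(\ell)$.*

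*Proof:* Put $P_a=\mathbb E(Y-a)^+$, $Q_a=\mathbb E(a-Y)^+$ and $\ell_a=(\sqrt{P_a}+\sqrt{Q_a})^2$. Since $c-a=P_a-Q_a$, we have $\ell_a\ge|c-a|$. Hence $\ell=\min_{a\in\mathbb Z}\ell_a$ is attained. If $\ell=0$, then $Y$ is constant and both claims hold, so assume $\ell>0$.

(a) For convex $\varphi$, the function $\lambda\mapsto\mathbb E\varphi(\lambda U)$ is even and convex, and so it is nondecreasing for $\lambda\ge0$. Therefore

$$\mathbb E(c+2\ell U-a)^+\le\mathbb E(c+2\ell_aU-a)^+=\frac{(c-a+\ell_a)^2}{4\ell_a}=P_a.$$

The last step uses $c-a+\ell_a=2\sqrt{P_a\ell_a}$.

(b) Let $a$ attain the minimum, and set $u=\sqrt{P_a\ell}$ and $v=\sqrt{Q_a\ell}$, so that $u+v=\ell$. Give weight $1$ to $a$, and for $j\ge1$ give weights $e^{-j/u}$ to $a+j$ and $e^{-j/v}$ to $a-j$. If $u$ or $v$ is zero, then $Y$ has no mass on that side, and we give that side weight zero. The expected negative log weight of $Y$ is $\sqrt{P_a/\ell}+\sqrt{Q_a/\ell}=1$. Nonnegativity of relative entropy thus gives $H(Y)\le1+\log Z$, where $Z$ is the total weight.

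From $\coth^2z=1+1/\sinh^2z\le1+1/z^2$ we obtain

$$\tfrac12+\sum_{j\ge1}e^{-j/u}=\tfrac12\coth\tfrac1{2u}\le\sqrt{u^2+\tfrac14}.$$

Convexity of the right side and $u+v=\ell$ now yield

$$Z\le\sqrt{u^2+\tfrac14}+\sqrt{v^2+\tfrac14}\le\tfrac12+\sqrt{\ell^2+\tfrac14}.$$

For $\ell\ge1$, the logarithm of the last expression is $\log\ell+\operatorname{arsinh}\frac1{2\ell}\le\psi(\ell)$. For $\ell\le1$, the expression is at most $e^{\ell/2}$ provided that $e^\ell-e^{\ell/2}\ge\ell^2$. This follows from the power series:

$$e^\ell-e^{\ell/2}-\ell^2\ \ge\ \tfrac\ell2+\tfrac{3\ell^2}8+\tfrac{\ell^3}8-\ell^2=\tfrac\ell8(1-\ell)(4-\ell)\ \ge\ 0.\qquad\square$$

The next lemma produces noise that respects a prescribed scale on every edge, although it is generated along a minimum spanning tree alone.

**Lemma 3.** *Given numbers $\ell_e\ge0$ for $e\in E^+$, run Kruskal's procedure in nondecreasing order of $\ell_e$. Let $U_0,\ldots,U_N$ be independent copies of $U$, and define*

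$$\xi_0=0,\qquad \xi_v=\xi_{\mathrm{pa}(v)}+\ell_{e(v)}\big(U_v-U_{\mathrm{pa}(v)}\big). \tag{5}$$

*Then $\mathbb E\varphi(\xi_s-\xi_t)\le\mathbb E\varphi(2\ell_eU)$ for every $e=(s,t)\in E^+$ and every convex $\varphi:\mathbb R\to\mathbb R$.*

*Proof:* Put $\lambda=\ell_{\hat e}\le\ell_e$. Let $u$ and $u'$ be the leaders of the clusters of $s$ and $t$ just before these clusters merge. Equation (5) for the larger leader says that $\xi_u-\lambda U_u=\xi_{u'}-\lambda U_{u'}$. Call this common value $z$.

Let $s=v_0,v_1,\ldots,v_j=u$ be the iterates of $\mathrm{pa}$. Set $\lambda_{-1}=0$, $\lambda_i=\ell_{e(v_i)}$ for $0\le i<j$, and $\lambda_j=\lambda$. This sequence is nondecreasing, and summing (5) gives

$$\xi_s-z=\sum_{i=0}^j(\lambda_i-\lambda_{i-1})U_{v_i}.$$

The coefficients are nonnegative and sum to $\lambda$. The same holds for $\xi_t-z$. Hence $\xi_s-\xi_t$ is a convex combination of variables $\pm2\lambda U_w$, each distributed as $2\lambda U$. Jensen's inequality gives $\mathbb E\varphi(\xi_s-\xi_t)\le\mathbb E\varphi(2\lambda U)\le\mathbb E\varphi(2\ell_eU)$. $\square$

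Geometrically, a cluster formed at scale $\lambda$ occupies a window of length $\lambda$, and the windows are nested. The term $-U_{\mathrm{pa}(v)}$ in (5) keeps the noise from accumulating along paths.

**Theorem 1 (Concave models).** *Every concave model satisfies*

$$B(f)-N\ \le\ \Phi(f)\ \le\ B(f).$$

*Conversely, for every $k\ge1$ and $\varepsilon>0$, there are concave models with arbitrarily large $N$ for which $B_k(f)-\Phi(f)\ge(1-\varepsilon)N$.*

**Remarks:** (1) The convex program of [19] therefore determines the partition function within a factor $e^N$. The factor given by (4) is $m^N$.

(2) For any convex combination in (2), the error $\sum_j\mu_j\Phi(f_j)-\Phi(f)$ equals $\sum_j\mu_jD(p_f\,\|\,p_{f_j})$, where $p_f\propto e^f$. Hence every concave model is within one nat per variable of its Chow–Liu tree [6], however dense the graph.

*Proof of Theorem 1:* The converse is proved in Example 3 of Section 5. For the guarantee, let $\mathbf T$ be optimal in (3). Let $c_s$ be the mean of $T_s$, with $c_0=0$. For $e=(s,t)\in E^+$, let $Y_e$ have the law of $x_s-x_t$ under $T_e$. Local consistency gives $\mathbb EY_e=c_s-c_t$.

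Take $\ell_e$ from Lemma 2 applied to $Y_e$, and take $\mathcal S$ and $\xi$ from Lemma 3. We round with a common threshold, as is standard for convex labeling problems [e.g., 5]. With $W$ uniform on $[0,1)$ and independent of the $U_v$, set

$$X_s=\lfloor c_s+\xi_s+W\rfloor.$$

In particular, $X_0=0$.

*Expected potential.* Given $\xi$, the difference $X_s-X_t$ has mean $y=c_s-c_t+\xi_s-\xi_t$ and takes values in $\{\lfloor y\rfloor,\lceil y\rceil\}$. For an integer $a$, the function $(\cdot-a)^+$ is affine between these values. Since $\mathbb E\xi=0$, Lemmas 3 and 2(a) give

$$\mathbb E(X_s-X_t)=\mathbb EY_e,\qquad \mathbb E(X_s-X_t-a)^+\le\mathbb E(Y_e-a)^+. \tag{6}$$

Apply (6) to the edge $(s,0)$. The choice $a=m-1$ shows that $X_s\le m-1$ almost surely. The choice $a=0$ gives $\mathbb EX_s^+\le\mathbb EX_s$, so $X_s\ge0$ almost surely. Thus $X=(X_1,\ldots,X_N)$ lies in $\mathcal X^N$.

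On any finite interval of integers, a concave function is an affine function minus a nonnegative combination of the functions $(\cdot-a)^+$. It follows from (6) that $\mathbb Ef(X)\ge\langle\theta,\mathbf T\rangle$.

*Entropy.* Since $\mathrm{pa}(v)<v$, the variables $X_1,\ldots,X_{v-1}$ are functions of $W,U_0,\ldots,U_{v-1}$. Given $U_0,\ldots,U_{v-1}$, we have $X_v=\lfloor z+\lambda U_v+W\rfloor$, where $z$ is a constant and $\lambda=\ell_{e(v)}$. Given $W$ as well, $X_v$ equals $j$ with probability $\tau(j-z-W)$, where

$$\tau(y)=\Pr\{y\le\lambda U<y+1\}.$$

Summing over $j$ and averaging over $W$ gives

$$H(X_v\mid W,U_0,\ldots,U_{v-1})=-\int_{\mathbb R}\tau\log\tau.$$

The graph of $\tau$ is a trapezoid of area $1$ and height $1/\max\{1,\lambda\}$, with two ramps of length $\min\{1,\lambda\}$. The right side is therefore

$$\log\max\{1,\lambda\}+\frac{\min\{1,\lambda\}}{2\max\{1,\lambda\}}=\psi(\lambda).$$

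By the chain rule, $H(X)\ge\sum_{e\in\mathcal S}\psi(\ell_e)$.

*Comparison.* Both conditional entropies of $T_e$ are at most $H(Y_e)$. Using (1), Lemma 2(b) and Lemma 1 in turn, we conclude that

$$\Phi(f)\ \ge\ \langle\theta,\mathbf T\rangle+\sum_{e\in\mathcal S}\psi(\ell_e)\ \ge\ \langle\theta,\mathbf T\rangle+\sum_{e\in\mathcal S}H(Y_e)-N\ \ge\ B(f)-N.\qquad\square$$

### 3.2 Ferromagnetic Potts models

For Potts models we can find the constant for each $m$ separately. Given $\phi:\mathcal X^2\to\mathbb R$, define its mean field value

$$M(\phi)=\max_q\big\{H(q)+\langle\phi,q\otimes q\rangle\big\},$$

where $q$ ranges over distributions on $\mathcal X$. Writing $\mathrm{Id}(a,b)=\delta(a=b)$, put

$$c_m=\sup_{\beta\ge0}\big\{\log(e^\beta+m-1)-M(\beta\,\mathrm{Id})\big\}. \tag{7}$$

The two terms are the limiting log partition functions per node of a chain and of a complete graph with the same total coupling.

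We need a dual form of (7). For $a\in[1/m,1]$, let $\rho(a)=\sqrt{(ma-1)/(m-1)}$. Let $q_a$ be the law of a label that is set to $0$ with probability $\rho(a)$ and is drawn uniformly otherwise. Two independent samples from $q_a$ agree with probability $a$. Define

$$\kappa(a)=H(q_a),\qquad\eta(a)=H_2(a)+(1-a)\log(m-1),$$

and let $\bar\kappa$ be the least concave majorant of $\kappa$.

**Lemma 4.** *We have $c_m=\max_a\{\eta(a)-\bar\kappa(a)\}$. Moreover, $c_m\le\log2$, $c_m\to\log2$ as $m\to\infty$, and*

$$c_2=\max_{0\le p\le1/2}\big\{H_2(2p(1-p))-H_2(p)\big\}.$$

*Proof:* We first recall why the maximum in $M(\beta\,\mathrm{Id})$ is attained at some $q_a$ [cf. 10]. This is clear for $\beta=0$. For $\beta>0$, a maximizer is strictly positive, and $2\beta q(j)-\log q(j)$ does not depend on $j$. Hence $q$ takes at most two values. If it takes two, the larger exceeds $1/(2\beta)$, where $t\mapsto\beta t^2-t\log t$ is strictly convex. Only one coordinate can take that value, since otherwise moving mass between two such coordinates would increase the objective. Consequently

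$$M(\beta\,\mathrm{Id})=\max_a\{\bar\kappa(a)+\beta a\},\qquad\log(e^\beta+m-1)=\max_a\{\eta(a)+\beta a\}.$$

The second maximum is attained at $a=e^\beta/(e^\beta+m-1)$. These identities give $c_m\le\max(\eta-\bar\kappa)$.

For the reverse inequality, note that $\bar\kappa$ is nonincreasing. At an interior point $a$, choose $\beta\ge0$ such that $-\beta$ is a supergradient of $\bar\kappa$. Then $M(\beta\,\mathrm{Id})=\bar\kappa(a)+\beta a$, so $\eta(a)-\bar\kappa(a)\le c_m$. At both endpoints, $\eta-\bar\kappa=0\le c_m$.

The estimate $M(\beta\,\mathrm{Id})\ge\max\{\beta,\log m\}$ gives $c_m\le\log2$. For the limit, take $\beta=\log m$, so that the first term in (7) is $\log(2m-1)$. Since $\kappa\le H_2(\rho)+(1-\rho)\log m$,

$$M(\beta\,\mathrm{Id})\le\log m+\frac{\log m}m+\max_{0\le\rho\le1}\{H_2(\rho)-\rho(1-\rho)\log m\}=\log m+o(1).$$

Finally, when $m=2$, the function $\kappa(a)=\log2-\sum_{j\ge1}\frac{(2a-1)^j}{2j(2j-1)}$ is already concave. The substitution $p=(1-\rho)/2$ gives the stated formula. $\square$

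**Theorem 2 (Potts models).** *Every ferromagnetic Potts model with $m$ states satisfies*

$$B(f)-c_mN\ \le\ \Phi(f)\ \le\ B(f).$$

*Conversely, for every $m\ge2$, $k\ge1$ and $\varepsilon>0$, there are such models, with zero field and arbitrarily large $N$, for which $B_k(f)-\Phi(f)\ge(c_m-\varepsilon)N$.*

**Remark:** Numerically, $c_2\approx0.1486$, attained near $p=0.12$. The tree bound thus never overestimates a ferromagnetic Ising partition function by more than a factor $1.161^N$.

*Proof of Theorem 2:* The converse is proved in Example 2. Let $\mathbf T$ be optimal in (3). For $e=(s,t)\in E^+$, let $a_e$ be the larger of $1/m$ and $T_e\{x_s=x_t\}$. Run Kruskal's procedure in nonincreasing order of $a_e$. Fano's inequality [8] and $\eta(1/m)=\log m$ allow us to take $h_e=\eta(a_e)$ in Lemma 1, so

$$B(f)\le\sum_{e\in E^+}J_ea_e+\sum_{e\in\mathcal S}\eta(a_e). \tag{8}$$

We claim that any numbers $b_e\in[1/m,1]$ that are nonincreasing in the same order satisfy

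$$\Phi(f)\ge\sum_{e\in E^+}J_eb_e+\sum_{e\in\mathcal S}\kappa(b_e). \tag{9}$$

To prove this, we run a broadcast process [11] on the binary tree of clusters. Set $\rho_C=\rho(b_e)$ if the cluster $C$ was created by the edge $e$, and $\rho_C=1$ if $C$ is a singleton. Give the final cluster a uniform label. Each child $C'$ of a cluster $C$ independently copies the label $\sigma_C$ with probability $\rho_C/\rho_{C'}\le1$, and draws a fresh uniform label otherwise. We read $0/0$ as $0$. Let $y_0,\ldots,y_N$ be the labels of the singletons, and put $X_s=(y_s-y_0)\bmod m$.

The copying probabilities telescope. Given $\sigma_C$, each $y_s$ with $s\in C$ is thus a copy of $\sigma_C$ with probability $\rho_C$ and is uniform otherwise. For $e=(s,t)$, the labels $y_s$ and $y_t$ are independent given the label of the cluster created by $\hat e$. Hence $\Pr\{X_s=X_t\}=b_{\hat e}\ge b_e$.

Next let $C$ be the cluster created by $e(v)$. The node $v$ leads one child of $C$, so the nodes $0,\ldots,v-1$ lie outside that child. Given $\sigma_C$, their labels are independent of $y_v$. Therefore

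$$H(y_v\mid y_0,\ldots,y_{v-1})\ge H(y_v\mid\sigma_C)=\kappa(b_{e(v)}).$$

Summing over $v$ gives $H(X)\ge H(X\mid y_0)\ge\sum_{e\in\mathcal S}\kappa(b_e)$, and (9) follows from (1).

It remains to pass from $\kappa$ to $\bar\kappa$. The set on which they agree is closed and contains both endpoints, and $\bar\kappa$ is affine on each complementary interval $(a^-,a^+)$. Draw a single uniform $W\in[0,1)$. If $a_e$ lies in such an interval, set $b_e=a^+$ when $W<(a_e-a^-)/(a^+-a^-)$, and $b_e=a^-$ otherwise. For all other edges set $b_e=a_e$.

This rounding preserves the order, and it satisfies $\mathbb Eb_e=a_e$ and $\mathbb E\kappa(b_e)=\bar\kappa(a_e)$. Averaging (9) and subtracting it from (8) gives

$$B(f)-\Phi(f)\le\sum_{e\in\mathcal S}\big(\eta(a_e)-\bar\kappa(a_e)\big)\le c_mN.\qquad\square$$

## 4 Lower bounds for hypertrees

We now construct models on which hypertrees of fixed width have large error. The graphs have both large degree and large girth. Large degree and randomness bring the true log partition function down to its mean field value. Large girth prevents hypertrees from excluding the marginals of a Markov chain.

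**Theorem 3 (Error at fixed width).** *Let $\phi_1,\ldots,\phi_r:\mathcal X^2\to\mathbb R$. Let $\gamma_1,\ldots,\gamma_r$ be distributions on $\mathcal X^2$ whose $2r$ marginals all equal $\pi$. Put $h=\min_iH(\gamma_i)-H(\pi)$ and*

$$\Delta=h+\sum_i\langle\phi_i,\gamma_i\rangle-M\Big(\sum_i\phi_i\Big).$$

*For every $k\ge1$ and $\varepsilon>0$, there is an integer $d$ with the following property. For all large $N$, some model with zero node potentials and with edge potentials in $\{0,\phi_1/d,\ldots,\phi_r/d\}$ satisfies*

$$B_k(f)-\Phi(f)\ge(\Delta-\varepsilon)N.$$

**Remark:** Propagating edge marginals on a graph of large girth is a known source of Sherali–Adams integrality gaps [4, 12], and the correction to exact consistency below follows the idea of [18]. Here we must also control the entropy on every junction tree.

The quantity $\Delta$ is continuous in the $\gamma_i$. By mixing each $\gamma_i$ with the same small multiple of the uniform distribution, we may assume that all of them are strictly positive. We first construct the local distributions.

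**Lemma 5.** *For every $K\ge2$ and $\varepsilon>0$, there is a $g$ with the following property. Let $G$ have girth greater than $g$, and give each oriented edge a type in $\{1,\ldots,r\}$. Then there is a signed measure $\nu$ on $\mathcal X^N$ such that*

*(a) for $|S|\le K$, the marginal $\nu_S$ is a probability distribution with $H(\nu_S)\ge|S|(h-\varepsilon)$;*

*(b) $\langle\phi_i,\nu_{st}\rangle\ge\langle\phi_i,\gamma_i\rangle-\varepsilon$ for every edge $(s,t)$ of type $i$.*

*Proof:* Take a large integer $R$ and put $g=K^2R$. For $|S|\le K$, let $F_S$ be the union of $S$ and all paths of length at most $R$ between its nodes. There is at most one such path for each pair. So $F_S$ has fewer than $g$ edges, and it is a forest. Give it the Markov distribution with node marginals $\pi$, marginals $\gamma_i$ on edges of type $i$, and independent components. Let $q_S$ be the marginal of this distribution on $S$. For an edge $(s,t)$ of type $i$, we have $q_{st}=\gamma_i$.

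Root each component of $F_S$, and list $S$ in order of depth. Given its parent in $F_S$, a node is independent of the earlier nodes in the list and has entropy at least $h$. A root is independent of the earlier nodes and has entropy $H(\pi)\ge h$. Hence $H(q_S)\ge|S|h$.

We next show that the $q_S$ are nearly consistent. Choose $\alpha\in(0,1)$ such that $\gamma_i=\alpha\,\pi\otimes\pi+(1-\alpha)\gamma_i'$ for distributions $\gamma_i'$. These also have marginals $\pi$. To sample the Markov distribution on a forest, we may delete each edge independently with probability $\alpha$ and use the $\gamma_i'$ on the surviving edges.

For $A\subseteq S$, use the same deletions in $F_A$ and $F_S$. Given the deletions, the law of $\mathbf x_A$ depends only on the surviving paths between nodes of $A$. These paths are the same in the two forests unless one of length greater than $R$ survives in $F_S$. The marginal of $q_S$ on $A$ is therefore within total variation distance $\zeta=K^2(1-\alpha)^R$ of $q_A$.

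Identify $\mathcal X^N$ with $\mathbb Z_m^N$, and define $\nu'$ by its Fourier coefficients. If a character $\chi$ depends on exactly the coordinates in $A$, set $\sum_{\mathbf x}\nu'(\mathbf x)\chi(\mathbf x)$ equal to $\mathbb E_{q_A}\chi$ when $|A|\le K$, and to $0$ otherwise. Then $\nu'$ is real and has total mass one. Fourier inversion gives $|\nu'_S-q_S|\le2\zeta$ pointwise for $|S|\le K$.

Let $\nu$ be the mixture of $\nu'$ with the uniform distribution in which the latter has weight $2m^K\zeta$. Every $\nu_S$ with $|S|\le K$ is then nonnegative. As $R\to\infty$, the differences $\nu_S-q_S$ tend to zero uniformly in $G$ and $S$. Claims (a) and (b) follow by uniform continuity. $\square$

*Proof of Theorem 3:* Choose integers $d$ and $n$ such that $\sum_i\|\phi_i\|_\infty^2/(2d)\le\varepsilon$ and $(k+1)(\log m)/n\le\varepsilon$. Put $K=2n+k$, and take $g$ from Lemma 5.

*The model.* Draw independent uniform permutations $\omega_{ij}$ of $V$ for $i\le r$ and $j\le d$. Make each pair $(s,\omega_{ij}(s))$ an edge of type $i$, and set

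$$f(\mathbf x)=\frac1d\sum_{i,j}\sum_{s\in V}\phi_i\big(x_s,x_{\omega_{ij}(s)}\big).$$

Fix $\mathbf x$ with empirical distribution $q$. A uniform permutation of $\mathbf x$ has the law of $N$ independent samples from $q$, conditioned on an event of probability at least $(N+1)^{-m}$ [8]. Hoeffding's lemma therefore gives

$$\mathbb E\exp\Big\{\frac1d\sum_s\phi_i(x_s,x_{\omega_{ij}(s)})\Big\}\le(N+1)^m\exp\Big\{\frac Nd\langle\phi_i,q\otimes q\rangle+\frac{N\|\phi_i\|_\infty^2}{2d^2}\Big\}.$$

There are at most $(N+1)^m$ empirical distributions, and each belongs to at most $e^{NH(q)}$ configurations. Multiply over $i$ and $j$, sum over $\mathbf x$, and apply Markov's inequality. With probability at least $1-1/N$,

$$\Phi(f)\le N\Big(M\Big(\sum_i\phi_i\Big)+\varepsilon\Big)+O(\log N). \tag{10}$$

In the multigraph formed from a fixed number of uniform permutations, the numbers of cycles of lengths $1,\ldots,g$ converge jointly to independent Poisson variables with finite means [9]. So the girth exceeds $g$ with probability bounded away from zero for large $N$. Fix an outcome that has this girth and satisfies (10), and let $\nu$ be given by Lemma 5. If the graph is disconnected, we may afterwards connect it by edges with zero potential, which changes neither $\Phi$ nor $B_k$.

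*One hypertree.* Let $f'$ be any function of width $k$, and root its tree decomposition. By inserting copies and subsets of bags, we may arrange that each bag has at most two children and introduces at most one node absent from its parent. Here the root is regarded as having an empty parent. Let $A(v)$ consist of the other nodes in the bag that introduces $v$.

The distribution $\prod_v\nu(x_v\mid\mathbf x_{A(v)})$ agrees with $\nu$ on every bag, by induction from the root. Writing $\nu(f')=\sum_{\mathbf x}\nu(\mathbf x)f'(\mathbf x)$, we get from (1) that

$$\Phi(f')\ge\nu(f')+\sum_vH_\nu(x_v\mid\mathbf x_{A(v)}).$$

Repeatedly cut off a lowest subtree that introduces at least $n$ nodes. This divides the decomposition into at most $N/n+1$ connected pieces, each introducing at most $2n-1$ nodes.

For one piece, let $C$ be the set of nodes that it introduces, and let $D$ be its top bag with the nodes of $C$ removed. For $v\in C$, the set $A(v)$ consists of nodes of $D$ and nodes of $C$ introduced above $v$. Since $|C\cup D|\le K$, the marginal $\nu_{C\cup D}$ is a probability distribution. The chain rule and Lemma 5(a) give

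$$\sum_{v\in C}H_\nu(x_v\mid\mathbf x_{A(v)})\ge H_\nu(\mathbf x_C\mid\mathbf x_D)\ge|C|(h-\varepsilon)-(k+1)\log m.$$

Summing over the pieces, we obtain

$$\Phi(f')\ge\nu(f')+N(h-2\varepsilon)-(k+1)\log m. \tag{11}$$

*All convex combinations.* The measure $\nu$ does not depend on $f'$, and $\nu(f')$ is linear in $f'$. We can therefore average (11) over any combination in (2). There are $dN$ edges of each type, so Lemma 5(b) yields

$$B_k(f)\ge N\Big(\sum_i\langle\phi_i,\gamma_i\rangle+h-(r+2)\varepsilon\Big)-(k+1)\log m.$$

Subtracting (10) and rescaling $\varepsilon$ completes the proof. $\square$

## 5 Extremal examples

For a single potential $\phi$, let $\lambda_{\max}$ be the Perron eigenvalue of the matrix $Q(a,b)=e^{\phi(a,b)}$. Let $u$ and $v$ be its positive left and right eigenvectors, scaled so that $\sum_au_av_a=1$. The distribution $\gamma(a,b)=u_aQ(a,b)v_b/\lambda_{\max}$ has both marginals equal to $\pi(a)=u_av_a$. Expanding $H(\gamma)$ shows that Theorem 3 applies with

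$$\Delta=\log\lambda_{\max}-M(\phi). \tag{12}$$

**Example 2 (Sharpness of Theorem 2).** For $\phi=\beta\,\mathrm{Id}$, we have $\lambda_{\max}=e^\beta+m-1$. The supremum of (12) over $\beta\ge0$ is $c_m$ by definition.

**Example 3 (Sharpness of Theorem 1).** Fix positive integers $L$ and $n$, let $m\ge2nL+1$, and take the concave potential

$$\phi(a,b)=-\Lambda\,(a-b-L)^+.$$

It penalizes a drop of more than $L$ along an edge and permits any rise.

There are $\binom{nL+n-1}{n-1}$ sequences of $n$ integer steps, each at least $-L$, that sum to zero. Started at the label $nL$, each of them stays in $\mathcal X$ and incurs no penalty. Hence, for every $\Lambda\ge0$,

$$\lambda_{\max}^n\ge Q^n(nL,nL)\ge\binom{nL+n-1}{n-1}.$$

As $\Lambda\to\infty$, compactness shows that $M(\phi)$ tends to the largest entropy of a $q$ for which $q\otimes q$ incurs no penalty. Such a $q$ is supported on $L+1$ consecutive labels, so the limit is $\log(L+1)$. Now

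$$\lim_{n\to\infty}\frac1n\log\binom{nL+n-1}{n-1}-\log(L+1)=L\log\Big(1+\frac1L\Big),$$

which tends to $1$ as $L\to\infty$. Choosing $L$, $n$ and $\Lambda$ large, in that order, makes (12) exceed $1-\varepsilon$.

The last two examples show that natural enlargements of the classes bring back an error of order $N\log m$.

**Example 4 (Supermodular models).** Let $r=\lceil\log m\rceil$ and $n=\lfloor m/r\rfloor$. Choose disjoint intervals $\mathcal X_1,\ldots,\mathcal X_r$ of $n$ labels each. Let $F_i:\mathcal X\to\mathbb R$ be nondecreasing, with the intervals $\mathcal X_j$ for $j\ne i$ as level sets and all other level sets singletons. The potentials

$$\phi_i(a,b)=-\Lambda\,|F_i(a)-F_i(b)|$$

are supermodular. They are total variation penalties in which the spacing of the labels depends on the edge.

Under $\gamma_i$, draw $a$ uniformly from $\bigcup_j\mathcal X_j$, and then draw $b$ uniformly from the level set of $F_i$ that contains $a$. Then $\langle\phi_i,\gamma_i\rangle=0$ and $h=(1-1/r)\log n\ge\log n-1$. Any two distinct labels are separated by some $F_i$, so $M(\sum_i\phi_i)\to0$ as $\Lambda\to\infty$. At every fixed width, Theorem 3 gives an error per variable of at least $\log m-\log\log m-O(1)$. Thus (4) is sharp to leading order.

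**Example 5 (Mixing the two classes).** Let $m=L^2$. Take the concave potential $\phi_1(a,b)=-\Lambda(|a-b|-L)^+$ and the Potts potential $\phi_2=(\log L)\,\mathrm{Id}$. Divide $\mathcal X$ into $L$ intervals of $L$ labels, and let $\gamma_1$ be uniform on the pairs that lie in a common interval. Let $\gamma_2$ be the equal mixture of the uniform distributions on the diagonal and on $\mathcal X^2$. Then $h=\log L$ and $\sum_i\langle\phi_i,\gamma_i\rangle\ge\frac12\log L$.

As $\Lambda\to\infty$, only distributions $q$ on $L+1$ consecutive labels contribute to $M(\phi_1+\phi_2)$. For these, the Gibbs inequality gives $H(q)+q(a)\log L\le\log(2L)$ for each $a$. Averaging over $a\sim q$ bounds the limit of $M$ by $\log(2L)$. The limiting value of $\Delta$ is therefore at least $\frac14\log m-\log2$. Theorems 1 and 2 thus have no extension, with a constant independent of $m$, to models containing edges of both kinds.

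## 6 Conclusions

No upper bound can improve on the optimized tree bound by more than one nat per variable on a concave model, or by more than $c_m$ per variable on a ferromagnetic Potts model. Both constants are best possible. Optimizing the edge appearance probabilities is essential for these guarantees: on concave models it lowers the worst-case error from order $N\log m$ to $N$. Passing from trees to hypertrees of any fixed width leaves the worst-case constants unchanged, although it can help on particular graphs.

Several questions remain open. The constant in Theorem 1 is approached as $m\to\infty$, and we have not determined the best constant for each fixed $m$. For $m=2$, this is the question for attractive binary models with fields of both signs, where our results place the answer between $c_2$ and $\log2$. Also, Theorem 3 fixes the width before choosing the graph. It does not determine how quickly the width must grow with $N$ before the constants begin to fall.
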